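# Order-p Means Beyond the Mode and the Limits of Histogram Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-$p$ mean of a density minimises the expected $p$-th power of the distance to the data. Welk extended this concept to $-1<p<0$, obtained the mode for $p\to-1$, and regarded this as the presumptive endpoint of the family. Applied to the grey values of an image within a small ball in $\mathbb R^d$, these means approximate the evolution $u_t=\Delta u+(p-2)u_{\eta\eta}$, where $\eta$ is the gradient direction. Here approximation means consistency of one filter step at non-critical points of smooth images.

We continue order-$p$ means analytically to all negative $p$. For $d=2,3$ we prove that the approximation persists for all $p>-d$ and gives way to a shock filter at $p=-d$. This range is optimal in a strong sense. For $d\ge2$ and $p<-d$, no filter that depends only on the grey-value histogram of the ball approximates the evolution. For $p=-d$, none does so with a time step of the order of the squared radius. We deduce this from a characterisation of all second-order evolutions, with continuous and position-independent right-hand side, that such filters approximate. Gabor's sharpening equation is the borderline case for the flat disc. We show that it is approximated by the order-$(-2)$ mean with a hemispherical window.

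*Keywords:* order-$p$ means, mode, M-smoothers, local histograms, Gabor's equation.

## 1. Introduction

For $p>-1$, $p\neq0$, the order-$p$ mean of a density $\gamma$ on the real line is

$$\mu_p(\gamma)=\operatorname*{argmin}_{\mu\in\mathbb R}\ \operatorname{sgn}(p)\int_{\mathbb R}|\mu-x|^p\gamma(x)\,\mathrm dx\ . \tag{1}$$

The family contains the arithmetic mean ($p=2$) and the median ($p=1$). Fréchet (1948) showed that for continuous distributions the limit $p\to0$ is in general not the mode. Negative exponents were admitted by Welk and Weickert (2019, 2021), and Welk (n.d.) located the mode at $p\to-1$. Since the integral diverges for $p\le-1$, Welk saw no meaningful way to go further and called $p=-1$ a presumptive endpoint.

**Application in image processing.** An M-smoother replaces each grey value of an image $u:\mathbb R^d\to\mathbb R$ by the order-$p$ mean of the values in the surrounding ball of radius $\varrho$. Where $\nabla u\ne0$, the result is

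$$\mu_p=u+\frac{\varrho^2}{2(p+d)}L_pu+o(\varrho^2)\ ,\qquad L_pu:=\Delta u+(p-2)\,u_{\eta\eta}\ , \tag{2}$$

with $u_{\eta\eta}$ the second derivative in gradient direction. The median case is due to Guichard and Morel (1997), and Griffin (2000) treated mean, median and mode with Gaussian windows. Ishiwata, Magnanini, and Wadade (2017) proved (2) for $p\ge1$. Welk and Weickert (2021) covered $p>-1$, $p\ne0$, for $d\le3$, and the mode as $p=-1$ for $d=2,3$.

In the plane, $p=-2$ gives the equation $u_t=u_{\xi\xi}-3u_{\eta\eta}$ behind the sharpening method of Gabor (1965), where $\xi$ is the level-line direction. Welk and Weickert (2021) note that no M-smoother is known for it.

**Goals of this work.** We determine how far the family and the relation (2) can be extended. Let $d\geq 2$.

- We define order-$p$ means for all $p<0$ by analytic continuation. For $d=2,3$, formula (2) remains true for $-d<p\le-1$, and a shock filter appears at $p=-d$ (Proposition 4).
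- We prove that no other definition does better on a ball. Let $F(u,\nabla u,\mathrm D^2u)$ be continuous. Then $u_t=F$ is approximated by some function of the local histogram if and only if
$$F=\omega\,u_{\eta\eta}+f(u,|\nabla u|,L_{-d}u)$$
with a constant $\omega\ge0$ and a continuous $f$ (Proposition 6). The filter need not be equivariant, continuous or even measurable. For $F=L_pu$ one has $\omega=p+d$, which excludes $p<-d$.
- The weight $(1-|x|^2)^\alpha$, $\alpha\ge0$, moves this barrier to $p=-d-2\alpha$. With $\alpha=1/2$ we obtain an M-smoother for Gabor's equation. Among bounded radial windows of compact support, only these weights have such a barrier (Proposition 8).

As in the work cited above, the expansions concern one filter step at non-critical points. We make no claim about convergence of iterated filters.

**Structure of the paper.** Section 2 describes local histograms. Section 3 extends the means and derives their PDE limits, and Section 4 proves the lower bound. Section 5 gives two explicit images that exhibit the obstruction, and Section 6 summarises. One calculation is placed in Appendix A.

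## 2. Concept of histogram filters

Throughout, $d\ge2$. Images are $C^\infty$ functions, and a point is *regular* if the gradient does not vanish there. We write $z_+^b$ for $z^b$ if $z>0$, and for $0$ otherwise.

### 2.1. Local histograms

Fix $\alpha\ge0$, and let $X$ be a random point in $\mathbb R^d$ with density proportional to the window $w_\alpha(x)=(1-|x|^2)_+^\alpha$. The flat ball is the case $\alpha=0$. Put

$$N=d+2\alpha\ ,\qquad a=\frac{N-1}2\ ,\qquad \varphi(s)=c_N(1-s^2)_+^a\ ,$$

where $c_N$ normalises $\varphi$ to unit mass. Elementary integration shows that $X_1$ has density $\varphi$, that $\mathbb E X_1^2=1/(N+2)$, and that

$$\mathbb E\,[X_j^2\mid X_1=s]=\frac{1-s^2}{N+1}\quad(j\ge2)\ ,\qquad \big((1-s^2)\varphi\big)'=-(N+1)\,s\varphi\ . \tag{3}$$

The *local histogram* $\gamma_\varrho$ of $u$ at $x_0$ is the distribution of $u(x_0+\varrho X)$. We identify it with its density. Values and derivatives of $u$ are taken at $x_0$ unless stated otherwise.

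**Lemma 1.** *Let $x_0$ be regular. For small $\varrho$, the histogram $\gamma_\varrho$ is the distribution of $m_\varrho+r_\varrho Y$, where $Y$ has density $\varphi g_\varrho$ with $g_\varrho\in C^\infty[-1,1]$, and*

$$m_\varrho=u+\frac{\varrho^2}2u_{\eta\eta}+\mathrm O(\varrho^3)\ ,\qquad r_\varrho=\varrho|\nabla u|+\mathrm O(\varrho^3)\ , \tag{4}$$

$$g_\varrho(s)=1+\varepsilon s+\mathrm O(\varrho^2)\ ,\qquad \varepsilon:=\frac{\varrho\,L_{-N}u}{2|\nabla u|}\ . \tag{5}$$

*The estimate (5) holds in $C^k[-1,1]$ for every $k$.*

The proof is given in Appendix A. Note that $m_\varrho$ is the mid-range and $r_\varrho$ half the range of the histogram, while $L_{-N}u$ governs its skewness. We will repeatedly use the identity

$$L_pu=(p+N)\,u_{\eta\eta}+L_{-N}u\ . \tag{6}$$

### 2.2. Filters and their PDE limits

**Definition 1** (Histogram filter). A *histogram filter* is a family $(T_\varrho)_{\varrho>0}$ of arbitrary real-valued maps on the probability distributions on $\mathbb R$. Let $F$ be a continuous function of a value, a nonzero gradient and a Hessian. The filter *approximates* $u_t=F$ *with time step* $\tau(\varrho)>0$ if, for every image $u$ and every regular point,

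$$\lim_{\varrho\to0}\frac{T_\varrho(\gamma_\varrho)-u}{\tau(\varrho)}=F(u,\nabla u,\mathrm D^2u)\ . \tag{7}$$

This covers M-smoothers, quantile filters and all their combinations. It does not cover filters that use the central value $u(x_0)$ separately, such as the bilateral filter.

### 2.3. Origins of the tools

The continuation of divergent power integrals goes back to Hadamard and M. Riesz. We use it in the form given by Gel'fand and Shilov (1964). O'Hara (2012) used renormalised Riesz potentials to define centres of compact bodies, and Definition 2 below applies the same idea to densities.

Dyda (2012) expressed fractional Laplacians of $\varphi$ by hypergeometric functions; Lemma 3 derives the facts we need directly. The monotone auxiliary function in Proposition 4 is Sonin's device, see Szegő (1975, Section 7.31). Lemma 5 removes a density by a change of variables, in the spirit of Moser (1965).

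Manfredi, Parviainen, and Rossi (2010) obtained the right-hand side of (2) from an affine combination of mean and mid-range. Their calculation is valid for every $p\ne-d$. The existence of *some* histogram filter for $p>-d$ is therefore known, and the easy direction of Proposition 6 extends their construction.

## 3. Order-p means beyond the mode

### 3.1. Definition of the continued means

Let $\gamma$ be continuous, compactly supported, and $C^\infty$ outside a finite set. For $p>-1$ put

$$V_p\gamma(\mu)=\frac1{\Gamma\big(\frac{p+1}2\big)}\int_{\mathbb R}|\mu-x|^p\gamma(x)\,\mathrm dx\ . \tag{8}$$

The kernel $K_p=|x|^p/\Gamma(\frac{p+1}2)$ extends to a family of even tempered distributions that is entire in $p$. Away from $0$ it is still given by the same expression. For $p<0$ its Fourier transform is

$$\widehat K_p(\xi)=\frac{2^{p+1}\sqrt\pi}{\Gamma(-p/2)}\,|\xi|^{-p-1}\ , \tag{9}$$

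see Gel'fand and Shilov (1964, Chapters I and II).

Thus $V_p\gamma:=K_p*\gamma$ is defined for all $p$. It is smooth wherever $\gamma$ is, and its value and derivatives at such a point are entire in $p$. At the finitely many other points we assign to it its upper limit. One has $V_{-1}\gamma=\gamma$, $V_{-3}\gamma=-\gamma''/2$, and

$$V_p\gamma(\mu)=C_p\ \mathrm{p.v.}\!\int_{\mathbb R}\big(\gamma(\mu)-\gamma(x)\big)|\mu-x|^p\,\mathrm dx\qquad(-3<p<-1) \tag{10}$$

at smooth points, with $C_p=-1/\Gamma(\frac{p+1}2)>0$.

**Definition 2** (Continued order-$p$ mean). For a density $\gamma$ as above and $p<0$, let

$$\mu_p(\gamma):=\operatorname*{argmax}_{\mu\in\mathbb R}V_p\gamma(\mu)\ .$$

This agrees with (1) for $-1<p<0$ and is the mode for $p=-1$. As with (1), the optimiser need not be unique. An affine map of the data with slope $r$ transports $V_p\gamma$ and multiplies it by $|r|^p$, by (8) and analytic continuation. Hence $\mu_p$ is affine equivariant. The next statement justifies calling it a mean.

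**Proposition 2.** *Let $\gamma$ be a $C^\infty$ density of compact support, and let $I$ be the convex hull of the support. For each $p<0$, maximisers of $V_p\gamma$ exist, and all lie in $I$. If $\gamma$ has a unique global maximiser, they converge to it as $p\to-1$ from either side.*

*Proof.* By (9) and Parseval's identity, $\int\gamma\,V_p\gamma>0$. So the continuous function $V_p\gamma$ has a positive maximum on $I$. Outside $I$, formula (8) holds for all $p$. It shows that $V_p\gamma$ is there either nonpositive or strictly decreasing in the distance from $I$. Finally, $V_p\gamma(\mu)$ is jointly continuous in $(p,\mu)$, so it tends to $\gamma$ uniformly on $I$ as $p\to-1$. □

### 3.2. PDE limit

**Lemma 3.** *Let $-N<p<0$ and $\nu=-p(p+N)>0$. Put $G=V_p\varphi$ and $G_1=V_p(s\varphi)$. Then $G$ is even, $G(0)>0$, $G_1'(0)=-p\,G(0)$, and*

$$(1-s^2)G''+(N+2p-1)\,sG'+\nu G=0\qquad(|s|<1)\ . \tag{11}$$

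*Proof.* It suffices to derive the identities for $p>2$ and continue them analytically. A beta integral gives

$$G(0)=c_N\,\Gamma(a+1)\big/\Gamma\big(\tfrac{p+N}2+1\big)\ ,$$

which is positive for $p>-N$. The formula for $G_1'(0)$ follows from $xK_p'=pK_p$.

Next, the $z$-derivative of $(1-z^2)\varphi(z)K_p'(s-z)$ has integral zero. By (3) this means

$$\int\varphi(z)\big[(N+1)\,z\,K_p'(x)+(1-z^2)K_p''(x)\big]\mathrm dz=0\ ,\qquad x=s-z\ .$$

Inserting $z=s-x$ in the bracket and using $xK_p'=pK_p$ and $xK_p''=(p-1)K_p'$ yields

$$(N+1)(sG'-pG)+(1-s^2)G''+2(p-1)sG'-p(p-1)G=0\ ,$$

which is (11). □

**Proposition 4.** *Fix an image $u$, a regular point and an exponent $p$. The following statements hold for all sufficiently small $\varrho$.*

*(i) If $-N<p<0$, there is a unique local maximiser $\mu^*$ of $V_p\gamma_\varrho$ nearest to the arithmetic mean of $\gamma_\varrho$, and*

$$\mu^*=u+\frac{\varrho^2}{2(p+N)}L_pu+\mathrm O(\varrho^3)\ . \tag{12}$$

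*(ii) If in addition $N\le3$ or $p>-N/2$, then $\mu^*$ is the unique global maximiser, so $\mu^*=\mu_p(\gamma_\varrho)$.*

*(iii) Let $\alpha=0$, $d\in\{2,3\}$ and $L_{-d}u\ne0$. Then $\mu_{-d}(\gamma_\varrho)$ is the maximum or the minimum of $u$ on the closed ball, according as $L_{-d}u$ is positive or negative. Thus*

$$\mu_{-d}(\gamma_\varrho)=u+\varrho\operatorname{sgn}(L_{-d}u)\,|\nabla u|+\mathrm O(\varrho^2)\ . \tag{13}$$

*Proof.* By equivariance and Lemma 1, it suffices to study $V=V_p(\varphi g)$ with $g=g_\varrho$.

*(i)* Split $\varphi g$ by a smooth cutoff that is supported in $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$. The kernel $K_p$ has finite order and is smooth away from $0$. Therefore (5) gives

$$V=G+\varepsilon G_1+\mathrm O(\varrho^2)\qquad\text{in }C^2[-\tfrac12,\tfrac12]\ .$$

By Lemma 3, $G'(0)=0$ and $G''(0)=-\nu G(0)<0$. So there is a fixed $\delta\in(0,\frac12)$ such that, for small $\varrho$, $V$ is strictly concave on $[-\delta,\delta]$ and has exactly one critical point $s^*=\mathrm O(\varrho)$ there. From $0=G''(0)s^*+\varepsilon G_1'(0)+\mathrm O(\varrho^2)$ we obtain

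$$s^*=\frac{\varepsilon}{p+N}+\mathrm O(\varrho^2)\ .$$

Since $\mathbb EY=\mathrm O(\varrho)$, this is the local maximiser nearest to the mean. Now $\mu^*=m_\varrho+r_\varrho s^*$, and (4)–(6) give (12).

*(ii)* As $V(0)\to G(0)$, it suffices to show

$$\limsup_{\varrho\to0}\ \sup_{|s|\ge\delta}V(s)<G(0)\ . \tag{14}$$

*Case $p>-N/2$.* The standard decay of Bessel functions gives $|\widehat\varphi(\xi)|\le C(1+|\xi|)^{-a-1}$. Extend $g-1$ to a function supported in $[-2,2]$ with $C^k$ norm $\mathrm O(\varrho)$, where $k\ge a+3$. Its Fourier transform is $\mathrm O(\varrho(1+|\xi|)^{-k})$. By convolution, the transform of $\varphi\cdot(g-1)$ is $\mathrm O(\varrho(1+|\xi|)^{-a-1})$.

Since $-a-1<p<0$, the function $|\xi|^{-p-1}(1+|\xi|)^{-a-1}$ is integrable. By (9), $G$ and $V$ are therefore continuous on $\mathbb R$, and $\sup|V-G|=\mathrm O(\varrho)$.

Put $Q=\nu G^2+(1-s^2)G'^2$. Equation (11) gives

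$$Q'=-2(N+2p)\,s\,G'^2\ .$$

So $Q$ is nonincreasing on $[0,1)$, and strictly decreasing near $0$. Hence $G(s)^2\le Q(\delta)/\nu<G(0)^2$ for $\delta\le|s|\le1$. For $|s|>1$, formula (8) shows that $|G|$ is nonincreasing in $|s|$, so the same bound holds there. This proves (14).

*Case $N\le3$ and $p\le-N/2$.* Here $-3<p\le-1$ and $0<p+N\le2$. By (11), $G(s)=\sum_k\beta_ks^{2k}$ on $(-1,1)$, with

$$\beta_{k+1}=\frac{(2k-p)(2k-p-N)}{(2k+1)(2k+2)}\,\beta_k\ .$$

The factor equals $-\nu/2$ for $k=0$ and is nonnegative for $k\ge1$. Therefore

$$G(s)\le G(0)\,(1-\nu s^2/2)\qquad(|s|<1)\ . \tag{15}$$

Although $G$ may be unbounded below, we claim that $V=gG+\mathrm O(\varrho)$ uniformly on $(-1,1)$. For $p=-1$ this is trivial. For $p<-1$, formula (10) gives

$$V(s)-g(s)G(s)=C_p\ \mathrm{p.v.}\!\int_{-1}^1\big(g(s)-g(z)\big)\varphi(z)\,|s-z|^p\,\mathrm dz\ .$$

Write $g(s)-g(z)=g'(s)(s-z)+\mathrm O(\varrho|s-z|^2)$. The remainder contributes $\mathrm O(\varrho)$ because $p+2>-1$. The linear term contributes $C_pg'(s)=\mathrm O(\varrho)$ times

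$$\int_{|z-s|\le2}(s-z)\,|s-z|^p\big(\varphi(z)-\varphi(s)\big)\,\mathrm dz\ .$$

This integral is bounded uniformly in $s$. Indeed, $\varphi$ is Hölder continuous on $\mathbb R$ with exponent $a\in[\frac12,1]$, and $1+p+a>-a\ge-1$. The claim follows.

Since $g=1+\mathrm O(\varrho)$ is positive, (15) gives $V(s)\le G(0)(1-\nu s^2/2)+\mathrm O(\varrho)$ on $(-1,1)$. For $|s|>1$ we have $V\le0$ by (8). The values at $\pm1$ are upper limits of these values, so (14) holds.

*(iii)* For $d=3$ we have $V=-\frac12(\varphi g)''$. For $d=2$, (9) shows that $V=\frac{\sqrt\pi}2\big(\mathcal H(\varphi g)\big)'$, where $\mathcal H$ is the Hilbert transform. It is classical that $\mathcal H$ maps $(1-s^2)_+^{1/2}$ to a function equal to $s$ on $(-1,1)$. Hence, on that interval,

$$c_2^{-1}\,\mathcal H(\varphi g)(s)=s\,g(s)-\frac1\pi\int_{-1}^1\sqrt{1-z^2}\ \frac{g(s)-g(z)}{s-z}\,\mathrm dz\ .$$

The right-hand side is a bounded linear map of $g\in C^3[-1,1]$ into $C^2[-1,1]$.

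In both dimensions, inserting (5) gives $V(s)=C(1+d\,\varepsilon s)+\mathrm O(\varrho^2)$ on $(-1,1)$ with a constant $C>0$. The error estimate is uniform and also holds for the first derivative. So $V$ is positive and strictly monotone on $(-1,1)$, while $V\le0$ for $|s|>1$. Its unique maximiser is $s=\operatorname{sgn}\varepsilon$, and (4) gives (13). □

**Remark 1.** For $d=2$ and the hemispherical window $\sqrt{1-|x|^2}$ we have $N=3$. Part (ii) then yields an M-smoother for Gabor's equation:

$$\mu_{-2}(\gamma_\varrho)=u+\frac{\varrho^2}2\,(u_{\xi\xi}-3u_{\eta\eta})+\mathrm O(\varrho^3)\ .$$

More generally, any given $p<0$ is covered by (ii) once $\alpha$ is large enough. Formula (13) is a shock filter in the sense of Osher and Rudin (1990). Its analogue for $d=1$ is the result of Welk and Weickert (2021, Proposition 4) on mode filtering of signals.

**Remark 2.** Some restriction in (ii) is necessary. For $N=4$ and $-4<p<-3$, formula (8) shows that $V(s)\to+\infty$ as $s\downarrow1$. We do not determine the exact range of global maximality for $N>3$.

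## 4. A lower bound for all histogram filters

The breakdown at $p=-d$ might be a defect of Definition 2. We now show that it is caused by the window.

### 4.1. Images with exactly prescribed histograms

An arbitrary filter may exploit the error terms in Lemma 1, however small they are. We therefore construct images for which they vanish.

**Lemma 5.** *For any prescribed value, nonzero gradient and Hessian at $x_0$, there is an image with these data for which (4) and (5) hold without error terms for all sufficiently small $\varrho$.*

*Proof.* After a rigid motion and an affine change of grey values, we may take $x_0=0$, value $0$ and gradient $e_1$. Let $H$ be the Hessian, and put $\kappa=H_{11}$ and $\lambda=\operatorname{tr}H-(N+2)\kappa$. We need $u(\varrho X)-\kappa\varrho^2/2$ to have a density proportional to

$$(\varrho^2-\sigma^2)_+^a\,(1+\lambda\sigma/2)\ . \tag{16}$$

It suffices to construct $u$ near $0$ and then apply a cutoff. In Steps 1 and 2 let $d=2$, so that $a=\alpha+\frac12$. We write points as $z=\zeta+\mathrm iy$.

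*Step 1: a solution for a modified area element.* The function

$$P(\zeta,h)=\Big(1+\kappa\zeta-\frac{\kappa^2h}4\Big)^a\Big(1+\frac\lambda2\Big(\zeta-\frac{\kappa h}2\Big)\Big)(1+\kappa\zeta)=\sum_{k\ge0}P_k(\zeta)\,h^k$$

is analytic near $(0,0)$. Let $b_k=\int_{-1}^1(1-y^2)^\alpha y^{2k}\,\mathrm dy$. Since $b_0/b_k$ grows only polynomially in $k$, the series

$$J(z)=-H_{12}\,y+\sum_{k\ge0}\frac{b_0}{b_k}P_k(\zeta)\,y^{2k}$$

defines a real analytic function near $0$. From $(a+1)\kappa+\lambda/2=H_{22}/2$ we get

$$J=1+\tfrac12H_{22}\,\zeta-H_{12}\,y+\mathrm O(|z|^2)\ . \tag{17}$$

For small $\varrho$, $|\zeta|<\varrho$ and $h=\varrho^2-\zeta^2$, termwise integration gives

$$\int(h-y^2)_+^\alpha J\,\mathrm dy=b_0\,h^aP(\zeta,h)\ .$$

The substitution $\sigma=\zeta-\kappa h/2$ maps $[-\varrho,\varrho]$ increasingly onto itself, and it satisfies

$$\mathrm d\sigma=(1+\kappa\zeta)\,\mathrm d\zeta\ ,\qquad \varrho^2-\sigma^2=h\Big(1+\kappa\zeta-\frac{\kappa^2h}4\Big)\ ,\qquad \sigma+\frac{\kappa\varrho^2}2=\zeta+\frac{\kappa\zeta^2}2\ .$$

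Put $U(z)=\zeta+\kappa\zeta^2/2$. For every continuous $\psi$ it follows that

$$\iint\psi(U)\,(\varrho^2-|z|^2)_+^\alpha\,J\,\mathrm d\zeta\,\mathrm dy=b_0\int_{-\varrho}^{\varrho}\psi\Big(\sigma+\frac{\kappa\varrho^2}2\Big)(\varrho^2-\sigma^2)^a\Big(1+\frac{\lambda\sigma}2\Big)\mathrm d\sigma\ . \tag{18}$$

*Step 2: removing $J$ without moving the windows.* For $\psi=1$, (18) says that $\iint(\varrho^2-|z|^2)_+^\alpha(J-1)=0$ for all small $\varrho$. Expand $J-1$ into homogeneous polynomials. The part of degree $n$ contributes its mean over the unit circle times a positive multiple of $\varrho^{n+N}$. All these means must vanish. So $J-1$ has mean zero on every small circle about $0$.

Define the smooth functions

$$q(z)=\frac1{2\pi}\int_0^{2\pi}\theta\,\big(J(\mathrm e^{\mathrm i\theta}z)-1\big)\,\mathrm d\theta\ ,\qquad \Phi(z)=\mathrm e^{\mathrm iq(z)}z\ .$$

Integration by parts shows that the angular derivative $\zeta q_y-yq_\zeta$ equals $J-1$. Since $q(0)=0$, the map $\Phi$ is a diffeomorphism near $0$. It preserves $|z|$, and polar coordinates show that its Jacobian is $J$. By (18), the image $u=U\circ\Phi^{-1}$ has the histograms (16).

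By (17) and the equation for the angular derivative, $q=H_{12}\zeta+\frac12H_{22}y+\mathrm O(|z|^2)$. The first component of $\Phi^{-1}(x)$ is $x_1+q(x)x_2+\mathrm O(|x|^3)$. Hence

$$u=x_1+\tfrac12\kappa x_1^2+H_{12}x_1x_2+\tfrac12H_{22}x_2^2+\mathrm O(|x|^3)\ ,$$

as required.

*Step 3: $d\ge3$.* Rotate about $e_1$ so that $H_{1j}=0$ for $j\ge3$. The pair $(X_1,X_2)$ is distributed according to the planar window with exponent $\alpha+(d-2)/2$, which has the same $N$. Apply the planar construction for that window, with Hessian entries $H_{11}$, $H_{12}$ and $\operatorname{tr}H-H_{11}$. Viewed as a function on $\mathbb R^d$, the result has the histograms (16).

Its quadratic Taylor term differs from the prescribed one by a trace-free quadratic form in $x_2,\dots,x_d$. Such a form is a finite sum of terms $\beta\langle x,e\rangle\langle x,e'\rangle$ with $e_1,e,e'$ orthonormal.

For one such term, let $\Psi$ rotate the plane spanned by $e_1,e$ through an angle proportional to $\langle x,e'\rangle$. Choose the factor so that

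$$\Psi_1(x)=x_1+\beta\langle x,e\rangle\langle x,e'\rangle+\mathrm O(|x|^3)\ .$$

The map $\Psi$ preserves volume and $|x|$, and $\Psi(x)=x+\mathrm O(|x|^2)$. Replacing $u$ by $u\circ\Psi$ therefore keeps all histograms at $0$ and adds the desired quadratic term. Finitely many such replacements finish the proof. □

### 4.2. Characterisation of the PDE limits

**Proposition 6.** *Let $d\ge2$ and $\alpha\geq0$, and let $F$ be continuous. Some histogram filter with window $w_\alpha$ approximates $u_t=F$ if and only if*

$$F=\omega\,u_{\eta\eta}+f(u,|\nabla u|,L_{-N}u) \tag{19}$$

*with a constant $\omega\ge0$ and a continuous function $f$. For every such filter, $\omega$ is a cluster value of $\varrho^2/(2\tau(\varrho))$ as $\varrho\to0$.*

*Proof.* Suppose first that (19) holds. By Lemma 1, the arithmetic mean $\bar\mu_\varrho$ of $\gamma_\varrho$ satisfies

$$\bar\mu_\varrho-m_\varrho=\frac{\varrho^2L_{-N}u}{2(N+2)}+\mathrm O(\varrho^3)\ .$$

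Take $\tau=\varrho^2/(2\omega)$ if $\omega>0$, and $\tau=\varrho$ if $\omega=0$. Then

$$T_\varrho=m_\varrho+\tau\,f\Big(m_\varrho,\ \frac{r_\varrho}\varrho,\ \frac{2(N+2)(\bar\mu_\varrho-m_\varrho)}{\varrho^2}\Big)$$

is a function of the histogram and satisfies (7). On distributions where this expression is undefined, set $T_\varrho=0$.

Conversely, assume (7). Write $(c,\ell,\kappa,\lambda)=(u,|\nabla u|,u_{\eta\eta},L_{-N}u)$. For small $\varrho$, let $S_\varrho(m,\ell,\lambda)$ be the value of $T_\varrho$ on the distribution of $m+\varrho\ell Y$, where $Y$ has density $\varphi(s)(1+\varrho\lambda s/(2\ell))$. Applying (7) to the images from Lemma 5 gives

$$F=\lim_{\varrho\to0}\frac{S_\varrho(c+\kappa\varrho^2/2,\ \ell,\lambda)-c}{\tau(\varrho)}\ . \tag{20}$$

So $F$ depends only on $(c,\ell,\kappa,\lambda)$. Every such quadruple with $\ell>0$ is realised by the gradient $\ell e_1$ and the Hessian $\operatorname{diag}(\kappa,\lambda+(N+1)\kappa,0,\dots,0)$. Hence $F(c,\ell,\kappa,\lambda)$ is continuous.

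Fix two quadruples $(c_i,\ell_i,\kappa_i,\lambda_i)$, $i=1,2$, with $\kappa_i\ne0$, and put

$$D_i=F(c_i,\ell_i,\kappa_i,\lambda_i)-F(c_i,\ell_i,0,\lambda_i)\ .$$

Let $\vartheta>0$. Choose $\delta>0$ such that, for $\beta\in[0,\delta]$, replacing $c_i$ by $c_i+\kappa_i\beta$ changes each of these four values of $F$ by less than $\vartheta$. By (20), for each such $\beta$ there is an integer $n(\beta)\geq1$ with

$$\Big|S_\varrho\big(c_i+\kappa_i\beta+\tfrac12k\varrho^2,\ \ell_i,\lambda_i\big)-c_i-\kappa_i\beta-\tau(\varrho)F(c_i,\ell_i,k,\lambda_i)\Big|\le2\vartheta\,\tau(\varrho) \tag{21}$$

for all $\varrho<1/n(\beta)$, $i=1,2$ and $k\in\{0,\kappa_i\}$.

Since $[0,\delta]$ is uncountable, $n(\beta)$ takes some value $n$ infinitely often. We can thus find $\beta<\beta'$ with $n(\beta)=n(\beta')=n$ that are so close that

$$\varrho:=\sqrt{2(\beta'-\beta)}<\min\{1/n,\vartheta\}\ .$$

For this radius, use (21) once with $\beta$ and $k=\kappa_i$, and once with $\beta'$ and $k=0$. The arguments of $S_\varrho$ coincide. Subtraction yields

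$$\Big|\frac{\varrho^2}{2\tau(\varrho)}-\frac{D_i}{\kappa_i}\Big|\le\frac{4\vartheta}{|\kappa_i|}\qquad(i=1,2)\ .$$

Letting $\vartheta\to0$ shows that $D_1/\kappa_1=D_2/\kappa_2$. This ratio is therefore a constant $\omega$, independent of the quadruple. The same estimate shows that $\omega$ is a cluster value of $\varrho^2/(2\tau)$, so $\omega\ge0$. Now (19) holds with $f(c,\ell,\lambda)=F(c,\ell,0,\lambda)$. □

**Corollary 7.** *Suppose that a histogram filter with window $w_\alpha$ in dimension $d\geq2$ approximates $u_t=L_pu$. Then $p\ge-N$. If $\tau=\mathrm O(\varrho^2)$, then $p>-N$. If $\tau=C\varrho^2$, then $C=1/(2(p+N))$.*

*Proof.* By (6), the constant in (19) is $\omega=p+N$. □

For flat balls in two and three dimensions, the continued order-$p$ means thus attain the optimal range $p>-d$ for time steps $\mathrm O(\varrho^2)$. (At $p=0$ one uses the logarithmic penaliser, as in Welk (n.d.); the calculations above concern only $p<0$.) The corollary also explains why the different means of Manfredi *et al.* (2010) and Ishiwata *et al.* (2017) lead to the same constant.

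### 4.3. Complementary remarks

The condition $\tau=\mathrm O(\varrho^2)$ cannot be dropped at $p=-N$, because $\omega=0$ is allowed in (19). The filter constructed for that case amplifies the skewness by a factor that diverges as $\varrho\to0$.

Proposition 6 also excludes other familiar evolutions. Backward diffusion $u_t=-\Delta u$ would need $\omega=-(N+2)$. Total variation flow $u_t=L_1u/|\nabla u|$ would need the nonconstant coefficient $\omega=(N+1)/|\nabla u|$.

Finally, the barrier is peculiar to the windows $w_\alpha$.

**Proposition 8.** *Let $d\ge2$, and let $X$ have a bounded radial density $w$ with $\operatorname{ess\,sup}|X|=1$. Suppose that $w$ is not almost everywhere a multiple of any $w_\alpha$, $\alpha\ge0$. Then, for every $p\in\mathbb R$, an affine combination of three means of positive even order approximates $u_t=L_pu$ with $\tau=\varrho^2/2$.*

*Proof.* Put $M_k=\mathbb EX_1^{2k}$ and $\theta_k=M_{k+1}/((2k+1)M_k)$ for $k\geq 0$. Rotation invariance gives $\mathbb E[X_1^{2k}X_j^2]=M_{k+1}/(2k+1)$ for $j\ge2$.

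Normalise $u$ as in Lemma 5. Then $v:=u(\varrho X)/\varrho=X_1+\frac\varrho2X^{\mathsf T}HX+\mathrm O(\varrho^2)$. The order-$(2k+2)$ mean of $v$ is the unique root of $\mathbb E(v-\mu)^{2k+1}=0$. By the implicit function theorem it equals $\frac\varrho2\mathbb E[X_1^{2k}X^{\mathsf T}HX]/M_k+\mathrm O(\varrho^2)$. Hence

$$\mu_{2k+2}(\gamma_\varrho)=u+\frac{\varrho^2}2\,\theta_k\big((\Delta u-u_{\eta\eta})+(2k+1)u_{\eta\eta}\big)+\mathrm O(\varrho^3)\ .$$

If three of the points $\theta_k\cdot(1,2k+1)\in\mathbb R^2$ are not collinear, then $(1,p-1)$ is an affine combination of them, and we are done.

Otherwise all these points lie on one line. It misses the origin because their directions differ, so $1/\theta_k=A+B(2k+1)$ for constants $A,B$. Since $M_{k+1}/M_k\to1$, we have $B=1$. With $N:=A-1$ this gives

$$\frac{M_{k+1}}{M_k}=\frac{2k+1}{2k+N+2}\ .$$

From $0<M_1<1/d$ we get $\alpha:=(N-d)/2>-1$. The displayed recursion is that of the marginal moments of $(1-|x|^2)_+^\alpha$. Moments determine the distribution of the bounded symmetric variable $X_1$. By rotation invariance and the Cramér–Wold theorem, they also determine that of $X$. So $w$ is a multiple of $(1-|x|^2)_+^\alpha$, and boundedness forces $\alpha\ge0$. This contradicts the hypothesis. □

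## 5. Demonstrations of the theoretical results

For flat balls, the obstruction can be seen in explicit examples.

### 5.1. A planar image from Kepler's equation

For $x=r(\cos M,\sin M)$ with $r<1$, let $E$ solve Kepler's equation in the form $M=E+r\sin E$, and put

$$u(x)=r\cos E+\tfrac12r^2\ .$$

The quantity $q=r\sin E$ solves $q=x_2\cos q-x_1\sin q$, so it is analytic in $x$ by the implicit function theorem. Therefore $u$ is analytic, including at the origin, with

$$u=x_1\cos q+x_2\sin q+\tfrac12|x|^2=x_1+\tfrac12x_1^2+\tfrac32x_2^2+\mathrm O(|x|^3)\ .$$

In particular $L_pu(0)=p+2$. For $\varrho<1$ and continuous $\psi$,

$$\int_{|x|<\varrho}\psi(u)\,\mathrm dx=\int_0^\varrho\!\!\int_0^{2\pi}\psi\big(r\cos E+\tfrac12r^2\big)\,r(1+r\cos E)\,\mathrm dE\,\mathrm dr\ .$$

The map $(r,E)\mapsto(\frac12r^2+r\cos E,\ r\sin E)$ has Jacobian $r(1+r\cos E)$. It sweeps out the disc of radius $\varrho$ about $(\varrho^2/2,0)$ by nested circles.

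So on the disc of any radius $\varrho<1$ about $0$, the image $u$ has *exactly* the histogram of the linear ramp $x_1+\varrho^2/2$. Every histogram filter that leaves linear ramps unchanged must therefore raise $u(0)$ by $\varrho^2/2$. Gabor's equation prescribes speed zero at this point, and for $p<-2$ the prescribed speed is negative.

### 5.2. A volume image in closed form

For $d=3$ and $|x|<1$ let

$$u(x)=|x+e_1|-1+\tfrac12|x|^2\ .$$

At $0$ its gradient is $e_1$ and its Hessian is $\operatorname{diag}(1,2,2)$. Thus $L_pu(0)=p+3$.

On the sphere of radius $r$, the variable $\sigma=|x+e_1|-1$ ranges over $[-r,r]$, and the area element is $2\pi r\,\mathrm dx_1=2\pi r(1+\sigma)\,\mathrm d\sigma$. For the grey value $z=\sigma+r^2/2$ one has

$$2\pi r(1+\sigma)=\frac{\partial}{\partial r}\Big[\pi\big(r^2-(z-r^2/2)^2\big)\Big]\ .$$

Integrating over $r<\varrho$ gives the unnormalised histogram $\pi\big(\varrho^2-(z-\varrho^2/2)^2\big)_+$. This is again the histogram of $x_1+\varrho^2/2$.

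## 6. Summary

Analytic continuation carries order-$p$ means of sufficiently smooth densities through the mode to all negative exponents. For flat balls in two and three dimensions, the associated filters keep their PDE limits for $-d<p\le-1$ and become shock filters at $p=-d$.

For every $d\ge2$, no histogram filter on a flat ball reaches $p<-d$, and none reaches $p=-d$ with a time step $\mathrm O(\varrho^2)$. For planar images and flat discs, the endpoint of the family is thus Gabor's exponent $p=-2$. A hemispherical window moves the endpoint to $-3$ and turns Gabor's equation into the limit of an M-smoother. For $d+2\alpha>3$ the full range of negative exponents is attained by a local maximiser, and the exact range in which this maximiser is global remains open.

## A. Detailed calculations

We prove Lemma 1. Normalise $x_0=0$, $u(0)=0$ and $\nabla u(0)=e_1$. Let $H$ be the Hessian, $\kappa=H_{11}$ and $\lambda=\operatorname{tr}H-(N+2)\kappa$. The function

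$$v(x,\varrho)=u(\varrho x)/\varrho=x_1+\tfrac\varrho2\,x^{\mathsf T}Hx+\mathrm O(\varrho^2)$$

is smooth in $(x,\varrho)$, including at $\varrho=0$.

### A.1. Form of the density

Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$. For $|s|\le2$, $|y|\le2$ and small $\varrho$, solve $v=s$ for $x_1=\Xi(s,y,\varrho)$. The function $\Xi$ is smooth and equals $s$ at $\varrho=0$. Up to a constant factor, the density of $v(X,\varrho)$ is

$$\int W_+^\alpha\ \partial_s\Xi\ \mathrm dy\ ,\qquad W:=1-\Xi^2-|y|^2\ .$$

We have $W=1-s^2-|y|^2+\mathrm O(\varrho)$ with all derivatives in $(s,y)$. So $W$ has a unique maximum $h(s,\varrho)$ in $y$, attained at a smooth point $y^*(s,\varrho)=\mathrm O(\varrho)$. Taylor's formula gives

$$W=h-(y-y^*)^{\mathsf T}A\,(y-y^*)$$

with a smooth symmetric matrix function $A=I+\mathrm O(\varrho)$.

The map $y\mapsto z=A^{1/2}(y-y^*)$ is $C^1$-close to the identity. It is therefore a smooth change of variables whose image contains $\{|z|\le3/2\}$. With a smooth positive factor $R$ collecting the Jacobians, the density becomes

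$$\int(h-|z|^2)_+^\alpha\,R(s,z,\varrho)\,\mathrm dz=h_+^a\int_{|z|<1}(1-|z|^2)^\alpha\,R\big(s,\sqrt{h_+}\,z,\varrho\big)\,\mathrm dz\ .$$

The last integral is a smooth even function of $\sqrt{h_+}$. A smooth function that is even in one variable is a smooth function of the square of that variable and of the remaining ones (Whitney 1943). So the integral is smooth in $(s,h,\varrho)$ for $h\ge0$.

Since $y^*=\mathrm O(\varrho)$, we have

$$h=W(s,0,\varrho)+\mathrm O(\varrho^2)=1-\big(s-\tfrac\varrho2\kappa s^2\big)^2+\mathrm O(\varrho^2)\ .$$

Thus $h$ has exactly two zeros, both simple and smooth in $\varrho$:

$$s_\pm=\pm1+\tfrac\varrho2\kappa+\mathrm O(\varrho^2)\ .$$

This proves (4), with $m_\varrho=\varrho(s_++s_-)/2$ and $r_\varrho=\varrho(s_+-s_-)/2$. Moreover, $h$ is the product of $(s-s_-)(s_+-s)$ and a smooth positive function. Mapping $[s_-,s_+]$ affinely onto $[-1,1]$ therefore gives a density $\varphi g_\varrho$, where $g_\varrho(s)$ is jointly smooth in $s\in[-1,1]$ and small $\varrho\geq0$, and $g_0=1$.

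### A.2. The first-order term

The normalised variable is $Y=X_1+\frac\varrho2(X^{\mathsf T}HX-\kappa)+\mathrm O(\varrho^2)$. By (3),

$$\mathbb E\,[X^{\mathsf T}HX-\kappa\mid X_1=s]=\frac{\lambda\,(1-s^2)}{N+1}\ .$$

For $\psi\in C_c^\infty(-1,1)$, integration by parts and (3) give

$$\frac{\mathrm d}{\mathrm d\varrho}\Big|_{\varrho=0}\mathbb E\,\psi(Y)=\frac\lambda{2(N+1)}\int\psi'(s)(1-s^2)\varphi(s)\,\mathrm ds=\frac\lambda2\int\psi(s)\,s\,\varphi(s)\,\mathrm ds\ .$$

Hence $\partial_\varrho g_\varrho(s)=\lambda s/2$ at $\varrho=0$. Taylor expansion in $\varrho$ yields (5) in every $C^k[-1,1]$. □

## References

Dyda B (2012). "Fractional Calculus for Power Functions and Eigenvalues of the Fractional Laplacian." *Fractional Calculus and Applied Analysis*, **15**, 536–555.

Fréchet M (1948). "Les valeurs typiques d'ordre nul ou infini d'un nombre aléatoire." *Revue de l'Institut International de Statistique*, **16**, 1–22.

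Gabor D (1965). "Information Theory in Electron Microscopy." *Laboratory Investigation*, **14**, 801–807.

Gel'fand IM, Shilov GE (1964). *Generalized Functions, Volume 1: Properties and Operations.* Academic Press, New York.

Griffin LD (2000). "Mean, Median and Mode Filtering of Images." *Proceedings of the Royal Society of London, Series A*, **456**, 2995–3004.

Guichard F, Morel JM (1997). "Partial Differential Equations and Image Iterative Filtering." In IS Duff, GA Watson (eds.), *The State of the Art in Numerical Analysis*, pp. 525–562. Clarendon Press, Oxford.

Ishiwata M, Magnanini R, Wadade H (2017). "A Natural Approach to the Asymptotic Mean Value Property for the p-Laplacian." *Calculus of Variations and Partial Differential Equations*, **56**, 97. arXiv:1604.00520.

Manfredi JJ, Parviainen M, Rossi JD (2010). "An Asymptotic Mean Value Characterization for p-Harmonic Functions." *Proceedings of the American Mathematical Society*, **138**, 881–889.

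Moser J (1965). "On the Volume Elements on a Manifold." *Transactions of the American Mathematical Society*, **120**, 286–294.

O'Hara J (2012). "Renormalization of Potentials and Generalized Centers." *Advances in Applied Mathematics*, **48**, 365–392. arXiv:1008.2731.

Osher S, Rudin LI (1990). "Feature-Oriented Image Enhancement Using Shock Filters." *SIAM Journal on Numerical Analysis*, **27**, 919–940.

Szegő G (1975). *Orthogonal Polynomials.* 4th edition. American Mathematical Society, Providence.

Welk M (n.d.). "Extended Order-p Means and Modes of Continuous Densities." Manuscript, *Austrian Journal of Statistics*.

Welk M, Weickert J (2019). "PDE Evolutions for M-Smoothers: From Common Myths to Robust Numerics." In *Scale Space and Variational Methods in Computer Vision*, volume 11603 of *Lecture Notes in Computer Science*, pp. 236–248. Springer, Cham.

Welk M, Weickert J (2021). "PDE Evolutions for M-Smoothers in One, Two, and Three Dimensions." *Journal of Mathematical Imaging and Vision*, **63**, 157–185. arXiv:2007.13191.

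Whitney H (1943). "Differentiable Even Functions." *Duke Mathematical Journal*, **10**, 159–160.
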